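\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KR}{\mathsf{KR}}
\newcommand{\toP}{\stackrel{P}{\to}}
\newcommand{\toD}{\stackrel{D}{\to}}
\setlist[enumerate]{label=(\roman*)}

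\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\allowdisplaybreaks

\begin{document}

\title{Weak convergence of Bayes estimators under Wasserstein losses\\ in Dirichlet process mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the posterior and the Bayes estimators of the mixing measure in a Dirichlet process mixture when the data come from a fixed finite mixture. The parameter space is compact and the kernel is smooth and identifiable to second order, as for Gaussian location and Poisson mixtures. We prove a Bernstein--von Mises theorem in total variation at the exact scale $n^{-1/2}$. The limit is not Gaussian: it has a log-quadratic density with respect to the product of Lebesgue measure and the infinite-dimensional Lebesgue measure of Tsilevich, Vershik and Yor. From it we derive the limit law of the Bayes estimator under the loss $W_p^p$, for every $p\ge1$ and in every dimension. The choice of loss turns out to affect even the rate. For a one-dimensional parameter, the $W_1$ error of the $W_1$ Bayes estimator has order $n^{-1/2}$, whereas that of the posterior mean has order $n^{-1/2}\log n$. We also obtain the exact asymptotics of the marginal likelihood and a central limit theorem for the number of clusters, which grows half as fast as under the prior.
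\end{abstract}

\section{Introduction}

The large-sample theory of Bayes procedures in regular parametric models rests on the Bernstein--von Mises (BvM) theorem: after rescaling by $n^{1/2}$, the posterior is close in total variation to a normal law. Limit laws of Bayes estimators then follow by passing to the limit in the posterior risk \citep[Chapter~10]{vdV}. \citet{RLM} carried this out for losses that need not be translation invariant, with Wasserstein distances as the leading example. They found that the limit is determined by a directional derivative of the loss at the truth, and that locally quadratic losses yield efficient estimators. They list non-regular and nonparametric models among the open directions, and point out that these require both an approximation of the posterior and a stronger form of contraction. For nonparametric Bayes estimators under Wasserstein loss, consistency was established by \citet{BFRT}.

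A standard use of Wasserstein losses in Bayesian nonparametrics is the estimation of a mixing measure \citep{Nguyen}, and the standard model for this purpose is the Dirichlet process mixture \citep{Ferguson,Lo},
\begin{equation}\label{e:model}
X_1,\dots,X_n\mid G\ \stackrel{\text{i.i.d.}}{\sim}\ f_G:=\int_\Theta f_t\diff G(t),\qquad G\sim\Pi:=\mathrm{DP}(\alpha H).
\end{equation}
It is routinely applied to populations that consist of an unknown finite number of groups, so that the true mixing measure is $G_0=\sum_{j=1}^kw_j\delta_{\vt_j}$. This problem is both nonparametric and non-regular. The posterior is carried by measures with infinitely many atoms, and the truth lies on the boundary of the model.

Earlier work on this problem has concentrated on rates. \citet{Nguyen} proved contraction in Wasserstein distance for general $G_0$, at a logarithmic rate in the Gaussian case. \citet{MH} showed that the number of clusters is inconsistent for $k$. For finite $G_0$, nearly parametric rates were obtained with other priors \citep{RM,GHN,OL}, and \citet{HRR} bounded the marginal likelihood of \eqref{e:model} from above. The closest result is that of \citet{Ascolani}, who shows that each true component is matched by a single atom of the stick-breaking representation, with bounds accurate up to sub-polynomial factors. On the frequentist side, \citet{ZV} show that the nonparametric maximum likelihood estimator adapts to finite $G_0$, and \citet{LPRH} derive non-Gaussian limits for the Wasserstein error in strongly identifiable mixtures. To our knowledge, neither the exact rate nor the limit of the posterior in \eqref{e:model} has been determined, and no limit law is available for a Bayes estimator of $G$.

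We determine all three. Throughout, $\alpha$ and the finite mixture $G_0$ are fixed, $\Theta\subset\R^d$ is compact and convex, $H$ has a positive continuous density, and the kernel satisfies the smoothness and identifiability conditions of Assumption~\ref{a:kernel}. Under these conditions we prove the following.
\begin{enumerate}
\item A BvM theorem in total variation (Theorem~\ref{t:bvm}). A posterior draw consists of $k$ large atoms, whose weights and locations are within order $n^{-1/2}$ of the true ones, and a remainder $n^{-1/2}\nu$. The limit law of $\nu$ is that of a reweighted gamma process. It follows that the posterior contracts in $W_p$ at the exact rate $n^{-1/(2p)}$, and that the number of clusters is asymptotically normal with mean and variance $\frac\alpha2\log n$ (Corollaries~\ref{c:rate} and~\ref{c:clusters}).
\item The limit law of the Bayes estimator under $W_p^p$, for all $p\ge1$ and $d\ge1$ (Theorem~\ref{t:main}). The limit is the efficient Gaussian term of the $k$-component model plus an independent term that never vanishes (Proposition~\ref{p:structure}).
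\item A separation between losses at the level of rates (Theorem~\ref{t:mean}). If $d=1$, the $W_1$ Bayes estimator attains the rate $n^{-1/2}$ in $W_1$, while the posterior mean is slower by a factor of exactly the order $\log n$.
\end{enumerate}

The proof of (i) rests on an exact description of the Dirichlet process near a finitely supported measure, in which the measure of \citet{TVY} takes the place that Lebesgue measure has in the classical theorem. A finite-dimensional precedent is the Gaussian--gamma limit of \citet{BG} for parameters on the boundary. For (ii) we follow \citet{RLM} in using the directional derivative of the loss as the limiting loss. Their argmin argument does not apply directly, for two reasons. Bounded sets of local actions are no longer relatively compact, and for $p=d=1$ the rescaled posterior risk diverges at every action. We compare risks rather than letting them converge, and recover compactness from a transport inequality (Lemma~\ref{l:collapse}).

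\emph{Organization of the paper.} Section~\ref{s:frame} introduces the local parameters and states the BvM theorem. Section~\ref{s:weak} treats Bayes estimators under Wasserstein losses, and Section~\ref{s:mean} compares them with the posterior mean. Examples are in Section~\ref{s:ex} and limitations are discussed in Section~\ref{s:disc}. Auxiliary results are collected in Supplement~\ref{s:tech}, and the main proofs in Supplement~\ref{s:proofs}.

\emph{Notation.} We write $\cP(\Theta)$ and $\cM(\Theta)$ for the probability measures and the finite nonnegative measures on $\Theta$, with the weak topology. For measures of equal mass, $W_p^p$ is the optimal transport cost for $\norm{t-y}^p$, where $\norm\cdot$ is the Euclidean norm. For a signed measure $\zeta$ of mass zero, $\norm\zeta_\KR$ is the supremum of $\int\phi\diff\zeta$ over $1$-Lipschitz $\phi$. We put $\eps:=n^{-1/2}$. Positive constants $c,C$ may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. The symbols $\toP$, $\toD$, $O_P$ and $o_P$ refer to i.i.d.\ data $\bX=(X_1,\dots,X_n)$ from $f_{G_0}$. We write $Y_n\asymp_Pr_n$ if $Y_n/r_n$ and $r_n/Y_n$ are both $O_P(1)$.

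\section{Framework and the limit of the posterior}\label{s:frame}

Let $\Theta\subset\R^d$ be compact and convex with nonempty interior. Let $f_t$, $t\in\Theta$, be strictly positive probability densities with respect to a $\sigma$-finite measure on a space $\mathcal X$.

\begin{assumption}[Truth and prior]\label{a:prior}
The true mixing measure is $G_0=\sum_{j=1}^kw_j\delta_{\vt_j}$, with $w_j>0$ and distinct $\vt_j$ in the interior of $\Theta$. The number $\alpha>0$ is fixed, and $H\in\cP(\Theta)$ has a continuous and strictly positive Lebesgue density $h$ on $\Theta$.
\end{assumption}

Let $\B:=C^2(\Theta)$, with dual space $\B^*$ and dual norm $\norm\cdot_*$. For $x\in\mathcal X$ define a function on $\Theta$ by $S_x(t):=f_t(x)/f_{G_0}(x)$.

\begin{assumption}[Kernel]\label{a:kernel}
Let $X\sim f_{G_0}$.
\begin{enumerate}
\item For some integer $s>2+d/2$, we have $S_x\in C^s(\Theta)$ for all $x$, and $\E\norm{S_X}^2_{C^s}<\infty$.
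\item If $T\in\B^*$ and $T(S_X)=0$ almost surely, then $T=0$.
\end{enumerate}
\end{assumption}

Ordinary identifiability of mixtures is condition (ii) for signed measures $T$. Here it is also required for functionals that involve up to two derivatives. Both conditions are checked for common kernels in Section~\ref{s:ex}. The score process and the Fisher information are
\[
Z_n:=n^{-1/2}\sum_{i=1}^n(S_{X_i}-1)\in\B,\qquad I(T):=\E\bigl[T(S_X)^2\bigr],\quad T\in\B^*.
\]
The Sobolev space $H^s$ embeds continuously in $\B$, and $\E S_X=1$. By the central limit theorem in Hilbert space, $Z_n\toD Z$ in $\B$ for a centered Gaussian element $Z$.

\subsection{Local parameters}

Put $A:=\{\vt_1,\dots,\vt_k\}$ and $\rho(t):=\min_j\norm{t-\vt_j}$. Let $V_1,\dots,V_k$ be the Voronoi partition of $\Theta$ generated by $A$, with ties given to the smaller index. Under the prior, and hence under the posterior, $G$ almost surely has a unique largest atom $q_j\delta_{\tau_j}$ in each cell $V_j$. The \emph{local parameter} of $G$ is $\eta=(a,v,\nu)$, where
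\[
a_j:=n^{1/2}\bigl(G(V_j)-w_j\bigr),\qquad v_j:=n^{1/2}(\tau_j-\vt_j),\qquad \nu:=n^{1/2}\Bigl(G-\sum_{j=1}^kq_j\delta_{\tau_j}\Bigr).
\]
It lies in $\HH:=\{a\in\R^k:\sum_ja_j=0\}\times(\R^d)^k\times\cM(\Theta)$, and $\Pi_n$ denotes its posterior law. The mixing measure is recovered as
\begin{equation}\label{e:Gn}
G_{n,\eta}:=\sum_{j=1}^kq_j\delta_{\tau_j}+\eps\nu,\qquad q_j=w_j+\eps\bigl(a_j-\nu(V_j)\bigr),\qquad\tau_j=\vt_j+\eps v_j.
\end{equation}
For fixed $\eta$, Taylor's formula shows that $T_{n,\eta}:=n^{1/2}(G_{n,\eta}-G_0)$ converges in $\B^*$ to
\begin{equation}\label{e:T}
T_\eta(\phi):=\int\phi\diff\xi_\eta+\sum_{j=1}^kw_j\ip{v_j}{\nabla\phi(\vt_j)},\qquad \xi_\eta:=\nu+\sum_{j=1}^k\bigl(a_j-\nu(V_j)\bigr)\delta_{\vt_j}.
\end{equation}
The convergence is uniform over bounded sets of $v$.

Let $\cL$ be the image of $r^{\alpha-1}\diff r\,\Pi(\diff G)$ on $(0,\infty)\times\cP(\Theta)$ under $(r,G)\mapsto rG$. Up to a constant factor, this is the infinite-dimensional Lebesgue measure of \citet{TVY}. On $\HH$ we use the reference measure
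\[
\Lambda(\diff\eta):=\diff a\diff v\,\cL(\diff\nu),\qquad\diff a=\diff a_1\cdots\diff a_{k-1},
\]
where the factor $\diff a$ is omitted if $k=1$. For $z\in\B$ define
\begin{equation}\label{e:limit}
\Lambda_z(\diff\eta):=\frac1{m(z)}\exp\Bigl(T_\eta(z)-\frac12I(T_\eta)\Bigr)\Lambda(\diff\eta),
\end{equation}
with $m(z)$ the normalizing constant.

\subsection{A Bernstein--von Mises theorem and its consequences}

\begin{theorem}[BvM theorem]\label{t:bvm}
Let Assumptions~\ref{a:prior} and~\ref{a:kernel} hold. Then $m:\B\to(0,\infty)$ is continuous, $z\mapsto\Lambda_z$ is continuous in total variation, and
\[
\norm{\Pi_n-\Lambda_{Z_n}}_\TV\toP0.
\]
Moreover, with $\kappa:=\alpha+k(d+1)-1$ and $\pi_\infty:=\alpha^k\prod_jh(\vt_j)/w_j$,
\[
n^{\kappa/2}\int\prod_{i=1}^n\frac{f_G(X_i)}{f_{G_0}(X_i)}\diff\Pi(G)=\pi_\infty\,m(Z_n)+o_P(1).
\]
\end{theorem}

The $k$-component model has dimension $k(d+1)-1$. In the marginal likelihood, the infinitely many remaining components therefore count as exactly $\alpha$ additional parameters. Their total mass has order $n^{-1/2}$. In particular, with posterior probability tending to one, the atoms $q_j\delta_{\tau_j}$ are the $k$ largest atoms of $G$, and the Voronoi cells serve only to label them.

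\begin{corollary}[Exact contraction rate]\label{c:rate}
Let Assumptions~\ref{a:prior} and~\ref{a:kernel} hold. For every $p\ge1$ and $M_n\to\infty$,
\[
\Pi\bigl(M_n^{-1}\le n^{1/2}W_p^p(G,G_0)\le M_n\mid\bX\bigr)\toP1.
\]
\end{corollary}

The model \eqref{e:model} can be written with latent parameters $\theta_1,\dots,\theta_n$ drawn from $G$, where $X_i\mid\theta_i\sim f_{\theta_i}$. The \emph{number of clusters} $K_n$ is the number of distinct $\theta_i$. Under the prior it grows like $\alpha\log n$ \citep{KH}. For its behavior under the posterior see \citet{MH} and \citet{Ascolani}. Theorem~\ref{t:bvm} gives the constant and the fluctuations.

\begin{corollary}[Number of clusters]\label{c:clusters}
Let Assumptions~\ref{a:prior} and~\ref{a:kernel} hold, put $\lambda_n:=\frac\alpha2\log n$, and let $\Phi$ be the standard normal distribution function. Then
\[
\sup_{x\in\R}\bigl|\Pi\bigl(K_n\le\lambda_n+x\lambda_n^{1/2}\mid\bX\bigr)-\Phi(x)\bigr|\toP0.
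\]
\end{corollary}

\section{Weak convergence of Bayes estimators under Wasserstein losses}\label{s:weak}

Fix $p\ge1$. A \emph{Bayes estimator} under the loss $W_p^p$ is a measurable choice
\begin{equation}\label{e:bayes}
\hat G_n\in\mathop{\arg\min}_{Q\in\cP(\Theta)}\int W_p^p(Q,G)\diff\Pi(G\mid\bX).
\end{equation}
One exists because $\cP(\Theta)$ is compact and the loss is continuous. It is a Wasserstein barycenter of the posterior if $p=2$, and a Wasserstein median if $p=1$ \citep{BFRT,CCE}. No bound on its number of atoms is imposed.

Let $\cC$ be the cone of finite signed measures on $\Theta$ that have mass zero and are nonnegative outside $A$. Let $\cC_A$ be the subspace of those concentrated on $A$. The cone contains $n^{1/2}(Q-G_0)$ for every $Q\in\cP(\Theta)$, and $\cC=\{\xi_\eta:\eta\in\HH\}$. The limiting loss is the directional derivative
\begin{equation}\label{e:l0}
\ell_0(\zeta,\xi):=\lim_{u\downarrow0}u^{-1}W_p^p(G_0+u\zeta,G_0+u\xi),\qquad\zeta,\xi\in\cC.
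\end{equation}
It is a transport cost in which each true atom can relay an unlimited amount of mass. On $\cC_A$ it is the derivative computed by \citet{SM}; see \citet{FG} for a related distance with reservoirs. By Lemma~\ref{l:tangent}, $d_p:=\ell_0^{1/p}$ is a metric. We write $\cC_p$ for the completion of $(\cC,d_p)$ and extend $\ell_0$ by continuity. For $p=1$ we have $d_1(\zeta,\xi)=\norm{\zeta-\xi}_\KR$, and we view $\cC_1$ as a subset of the $\norm\cdot_\KR$-completion of the signed measures of mass zero.

The limiting risks are
\[
R_z(\zeta):=\int\bigl\{\ell_0(\zeta,\xi_\eta)-\ell_0(0,\xi_\eta)\bigr\}\diff\Lambda_z(\eta),\qquad
R_{z,j}(y):=\int\bigl\{\norm{y-v_j}-\norm{v_j}\bigr\}\diff\Lambda_z(\eta),
\]
for $\zeta\in\cC_p$ and $y\in\R^d$. The subtraction keeps the integrals finite when $p=d=1$.

\begin{proposition}[The limiting problem]\label{p:limit}
Let Assumptions~\ref{a:prior} and~\ref{a:kernel} hold. For each $z\in\B$, the function $R_z$ has a unique minimizer $\hat\zeta_p(z)\in\cC_p$, and every minimizing sequence converges to it. Each $R_{z,j}$ has a unique minimizer $\hat v_j(z)$. The maps $\hat\zeta_p$ and $\hat v_j$ are continuous.
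\end{proposition}

\begin{theorem}[Weak convergence]\label{t:main}
Let Assumptions~\ref{a:prior} and~\ref{a:kernel} hold, and let $\hat G_n$ be a Bayes estimator under $W_p^p$.
\begin{enumerate}
\item If $p>1$, then $d_p\bigl(n^{1/2}(\hat G_n-G_0),\hat\zeta_p(Z_n)\bigr)\toP0$. In particular $n^{1/2}(\hat G_n-G_0)\toD\hat\zeta_p(Z)$ in $\cC_p$. Moreover,
\[
n^{1/2}W_p^p(\hat G_n,G_0)\toD\ell_0\bigl(\hat\zeta_p(Z),0\bigr).
\]
\item If $p=1$, then
\[
\Bigl\|n^{1/2}\Bigl(\hat G_n-\sum_{j=1}^kw_j\delta_{\vt_j+n^{-1/2}\hat v_j(Z_n)}\Bigr)-\hat\zeta_1(Z_n)\Bigr\|_\KR\toP0,
\]
and
\[
n^{1/2}W_1(\hat G_n,G_0)\toD\norm{\hat\zeta_1(Z)}_\KR+\sum_{j=1}^kw_j\norm{\hat v_j(Z)}.
\]
\end{enumerate}
\end{theorem}

The two cases differ because moving a large atom by $n^{-1/2}$ costs $n^{-p/2}$, which is of the order of the total loss only if $p=1$. If $\phi$ is Lipschitz and constant near each $\vt_j$, then $\zeta\mapsto\int\phi\diff\zeta$ extends continuously to $\cC_p$ (Lemma~\ref{l:tangent}). Thus, in both cases,
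\[
n^{1/2}\int\phi\diff(\hat G_n-G_0)\toD\int\phi\diff\hat\zeta_p(Z).
\]

We next compare the limit with the one available when $k$ is known. On the finite-dimensional space $\{\eta:\nu=0\}$, the quadratic form $\eta\mapsto I(T_\eta)$ is the Fisher information of the $k$-component model. Let $\eta^*=(a^*,v^*,0)$ maximize $T_\eta(Z)-\frac12I(T_\eta)$ over this space. Then $\eta^*$ has the efficient normal distribution for the weights and locations. Put $Z^\perp:=Z-\Sigma T_{\eta^*}$, where $\Sigma T:=\E[T(S_X)S_X]$ for $T\in\B^*$.

\begin{proposition}[Structure of the limit]\label{p:structure}
Let Assumptions~\ref{a:prior} and~\ref{a:kernel} hold. Then $Z^\perp$ is independent of $\eta^*$, and
\[
\hat\zeta_p(Z)=\sum_{j=1}^ka_j^*\delta_{\vt_j}+\hat\zeta_p(Z^\perp),\qquad\hat v_j(Z)=v_j^*+\hat v_j(Z^\perp).
\]
Furthermore, $\hat\zeta_p(z)\notin\cC_A$ for every $z\in\B$. Consequently $W_p(\hat G_n,G_0)\asymp_Pn^{-1/(2p)}$.
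\end{proposition}

The superfluous components of the posterior thus remain visible in the Bayes estimator at first order, for every $p$ and $\alpha$.

\section{The rate of the posterior mean}\label{s:mean}

The most common estimator of the mixing measure is the posterior mean $\bar G_n:=\int G\diff\Pi(G\mid\bX)$. It is the Bayes estimator under the Kullback--Leibler loss $\mathrm{KL}(f_G\mid f_Q)$. In a regular parametric model such a change of loss does not alter the rate \citep{RLM}. Here it can.

\begin{theorem}\label{t:mean}
Let Assumptions~\ref{a:prior} and~\ref{a:kernel} hold, and let $\hat G_n$ be a Bayes estimator under $W_1$. If $d=1$, then
\[
W_1(\hat G_n,G_0)\asymp_P\frac1{n^{1/2}},\qquad W_1(\bar G_n,G_0)\asymp_P\frac{\log n}{n^{1/2}},\qquad\int W_1(\hat G_n,G)\diff\Pi(G\mid\bX)\asymp_P\frac{\log n}{n^{1/2}}.
\]
If $d\ge2$, all three quantities are $O_P(n^{-1/2})$.
\end{theorem}

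The logarithm has the following origin. The likelihood tolerates an extra atom at distance $r$ from $A$ as long as its mass is at most of order $n^{-1/2}r^{-2}$. For $n^{-1/4}\le r\le1$, an atom of about this mass at about this distance is present with posterior probability of order $r^d$, and it contributes $n^{-1/2}r^{-1}$ to the loss. If $d=1$, every dyadic scale therefore contributes equally to the mean. The Wasserstein median is insensitive to these rare events. The last assertion for $d=1$ shows that its posterior risk overstates its actual loss by a factor of order $\log n$.

\section{Examples}\label{s:ex}

\begin{example}[Location mixtures]
Let $f_t(x)=f(x-t)$ for a positive density $f\in C^s(\R^d)$, with $s>2+d/2$. Suppose that $\abs{\partial^\beta f(x+y)}\le F(x)f(x)$ for $\abs\beta\le s$ and $\norm y\le\operatorname{diam}\Theta$, where $\int F^2f<\infty$. Since $f_{G_0}\ge w_1f_{\vt_1}$, Assumption~\ref{a:kernel}(i) holds. If $T(S_X)=0$ almost surely, Fourier transformation in $x$ gives $\hat f(\omega)\,T(e^{i\ip\omega\cdot})=0$. As $\hat f$ does not vanish near the origin, $T$ annihilates all polynomials. These are dense in $\B$, so (ii) holds as well. This covers Gaussian, logistic and Student kernels with known scale.
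\end{example}

\begin{example}[Poisson mixtures]
Let $\Theta\subset(0,\infty)$ be a compact interval and $f_t(x)=e^{-t}t^x/x!$. Then $\norm{S_x}_{C^3}\le C^{x+1}$, which gives (i). The functions $t\mapsto e^{-t}t^x$, $x=0,1,\dots$, span a dense subspace of $\B$, which gives (ii).
\end{example}

\begin{example}[A single normal component]
Let $d=k=1$, $G_0=\delta_0$, and let $f_t$ be the $\mathcal N(t,1)$ density. Expansion in Hermite polynomials gives $Z(t)=\sum_{l\ge1}\gamma_lt^l/\sqrt{l!}$ with independent standard normal $\gamma_l$. Put $\mu_1=v+\int t\diff\nu(t)$ and $\mu_l=\int t^l\diff\nu(t)$ for $l\ge2$. Then
\[
\Lambda_Z(\diff\eta)\propto\exp\Bigl\{\sum_{l\ge1}\Bigl(\frac{\gamma_l\mu_l}{\sqrt{l!}}-\frac{\mu_l^2}{2\,l!}\Bigr)\Bigr\}\diff v\,\cL(\diff\nu).
\]
Under this law $\mu_1\sim\mathcal N(\gamma_1,1)$ is independent of $\nu$. The mean of $G$ thus satisfies the classical BvM theorem, while the location $v=\mu_1-\int t\diff\nu(t)$ of the largest atom carries an additional error. For $p=1$, the norm $\norm\cdot_\KR$ is the $L^1$ norm of the distribution function, so the risk is minimized pointwise. For almost every $t>0$, the mass that $\hat\zeta_1(Z)$ gives to $(t,\infty)$ is a $\Lambda_Z$-median of $\nu((t,\infty))$, and similarly on the negative half-line.
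\end{example}

\section{Discussion}\label{s:disc}

Our results are pointwise in $G_0$. The rate $n^{-1/2}$ cannot hold uniformly when components are allowed to approach each other \citep{HK}. For $p>1$, Theorem~\ref{t:main} describes the estimator at the resolution of its own loss, and it does not locate the large atoms to order $n^{-1/2}$.

Assumption~\ref{a:kernel}(ii) excludes normal kernels in which both the mean and the variance are mixed, because the heat equation provides a nonzero functional $T$ with $T(S_X)=0$. Unbounded parameter spaces and priors on $\alpha$ are not covered either. On the other hand, the Dirichlet process enters the proofs only through Lemmas~\ref{l:prior} and~\ref{l:tilt} and its full support. It seems likely that other species sampling priors can be treated along the same lines.

\appendix

\section{Technical results}\label{s:tech}

Assumptions~\ref{a:prior} and~\ref{a:kernel} are in force from now on. We fix $\delta\in(0,1]$ such that $\norm{\vt_i-\vt_j}\ge\delta$ for $i\ne j$.

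\subsection{The likelihood}

For $\phi\in\B$ and $t\in V_j$, put $\phi^\circ(t):=\phi(t)-\phi(\vt_j)-\ip{t-\vt_j}{\nabla\phi(\vt_j)}$. Then $\abs{\phi^\circ}\le C\norm\phi_\B\,\rho^2$. The next lemma tests against a nonnegative polynomial that vanishes on $A$, a familiar device in the method of moments \citep{Lindsay,WY}.

\begin{lemma}\label{l:coercive}
For $a\in\R^k$, $b\in(\R^d)^k$ and $\mu\in\cM(\Theta)$, let
\[
T(\phi)=\sum_j\bigl\{a_j\phi(\vt_j)+\ip{b_j}{\nabla\phi(\vt_j)}\bigr\}+\int\phi^\circ\diff\mu.
\]
Then, uniformly in $(a,b,\mu)$,
\[
\norm T_*\asymp I(T)^{1/2}\asymp D:=\norm a+\norm b+\int\rho^2\diff\mu.
\]
\end{lemma}

\begin{proof}
Clearly $I(T)^{1/2}\le C\norm T_*\le CD$. Let $\chi_j$ be smooth, equal to one near $\vt_j$ and to zero near the other points of $A$. Let $\mathcal F$ be the finite set consisting of the $\chi_j$, the coordinates of $\chi_j(t)(t-\vt_j)$, and $\psi(t)=\prod_j\norm{t-\vt_j}^2$. Since $\psi^\circ=\psi\asymp\rho^2$, we have $T(\psi)\asymp\int\rho^2\diff\mu$. Applied to the other members of $\mathcal F$, the functional $T$ returns the coordinates of $a$ and $b$, up to errors of at most $C\int\rho^2\diff\mu$. Hence
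\begin{equation}\label{e:finite}
D\le C\max_{\phi\in\mathcal F}\abs{T(\phi)}\le C\norm T_*.
\end{equation}
Suppose that $T_m$ are functionals of the given form with $\norm{T_m}_*=1$ and $I(T_m)\to0$. As $\B$ is separable, a subsequence has a weak-$*$ limit $T$. By \eqref{e:finite} and $\norm{T_m}_*\le CD$, we have $T\neq0$. By dominated convergence, $I(T)=0$. This contradicts Assumption~\ref{a:kernel}(ii).
\end{proof}

The lemma applies to $n^{1/2}(G-G_0)$ for every $G\in\cP(\Theta)$, with $\mu=n^{1/2}G$. In particular, if $G_{n,\eta}$ is a probability measure with $\tau_j\in V_j$ for all $j$, it applies to $T_{n,\eta}$ with $\mu=n^{1/2}G_{n,\eta}\ge\nu$ and
\begin{equation}\label{e:b}
b_j=q_jv_j+\int_{V_j}(t-\vt_j)\diff\nu(t).
\end{equation}
It also applies to $T_\eta$, with $\mu=\nu$ and with $w_j$ in place of $q_j$ in \eqref{e:b}.

For $T\in\mathcal T_n:=n^{1/2}(\cP(\Theta)-G_0)$, the log-likelihood ratio is
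\[
L_n(T):=\sum_{i=1}^n\log\bigl(1+\eps T(S_{X_i})\bigr).
\]

\begin{lemma}\label{l:lan}
There are $c>0$, numbers $\delta_n\to0$ and events $E_n$ of probability tending to one, on which $\eps\max_i\norm{S_{X_i}}_\B\le\delta_n$ and the following hold.
\begin{enumerate}
\item $L_n(T)\le\norm T_*\norm{Z_n}_\B-c\norm T_*^2$ for all $T\in\mathcal T_n$.
\item $\abs{L_n(T)-T(Z_n)+\frac12I(T)}\le C\delta_n(1+\norm T_*)^3$ for all $T\in\mathcal T_n$ with $\delta_n\norm T_*\le\frac12$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{l:coercive}, $I(T)\ge c_0\norm T_*^2$ on $\mathcal T_n$ for some $c_0>0$. Choose $B$ with $\E[\norm{S_X}_\B^2\ind(\norm{S_X}_\B>B)]\le c_0/2$. The unit ball of $\B^*$ is compact and metrizable in the weak-$*$ topology. The functions $T(S_x)^2$ and $T(S_x)^2\ind(\norm{S_x}_\B\le B)$ are continuous in $T$ on this ball and have an integrable envelope. Their empirical means therefore converge in probability to their expectations, uniformly over the ball \citep[Example~19.8]{vdV}. Also $\eps\max_i\norm{S_{X_i}}_\B\toP0$, because the second moment is finite. Let $E_n$ be the event that this maximum and the two uniform errors are at most $\delta_n$, where $\delta_n\le c_0/4$ tends to zero sufficiently slowly.

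Put $u_i=\eps T(S_{X_i})$. Then $\sum_iu_i=T(Z_n)$, since $T(1)=0$, and $-1<u_i\le2\norm{S_{X_i}}_\B$. We have $\log(1+u)\le u$ for all $u>-1$, and $\log(1+u)\le u-c_Bu^2$ for $-1<u\le2B$. This gives (i) with $c=c_Bc_0/4$. Part (ii) follows from $\abs{\log(1+u)-u+u^2/2}\le\abs u^3$ for $\abs u\le1/2$.
\end{proof}

A \emph{regular sequence with limit $z$} is a deterministic sequence of samples in $E_n$, indexed by an infinite set of sample sizes, along which $Z_n\to z$ in $\B$. A statistic that tends to zero along every regular sequence tends to zero uniformly on $E_n\cap\{Z_n\in K\}$ for each compact $K\subset\B$. Since $(Z_n)$ is tight, it tends to zero in probability. Likewise, a statistic that is eventually bounded along every regular sequence is $O_P(1)$. It thus suffices to argue along a fixed regular sequence, and constants may depend on this sequence.

\subsection{The prior}

Let $\nu_j^*$ be the mass of the largest atom of $\nu$ in $V_j$.

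\begin{lemma}\label{l:prior}
The prior law of the local parameter has $\Lambda$-density $\eps^\kappa\pi_n$, where, in the notation of \eqref{e:Gn},
\[
\pi_n(\eta)=\alpha^k\prod_{j=1}^k\frac{h(\tau_j)}{q_j}\,\ind\bigl(\tau_j\in V_j,\ q_j>\eps\nu_j^*\bigr).
\]
\end{lemma}

\begin{proof}
List the atoms of $G\sim\Pi$ in size-biased order. The weights are then $B_1,(1-B_1)B_2,\dots$ with independent $\mathrm{Beta}(1,\alpha)$ variables $B_i$, and the locations are i.i.d.\ from $H$ and independent of the weights \citep[Chapter~3]{Pitman}. Put $r=1-\sum_{j\le k}q_j$ and $P(q)=\prod_{j<k}(1-q_1-\dots-q_j)$. The first $k$ weights have density $\alpha^kr^{\alpha-1}/P(q)$, and the remaining measure is $rG'$ with an independent $G'\sim\Pi$. Given $G$, a prescribed $k$-tuple of distinct atoms is listed first with probability $\prod_jq_j/P(q)$. Dividing by this probability, we obtain the classical formula
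\[
\int\sum F\Bigl(q,\tau,G-\sum_jq_j\delta_{\tau_j}\Bigr)\diff\Pi(G)=\alpha^k\int F(q,\tau,rG')\,r^{\alpha-1}\prod_{j=1}^k\frac{h(\tau_j)}{q_j}\diff q\diff\tau\diff\Pi(G')
\]
for measurable $F\ge0$. The outer sum runs over all ordered $k$-tuples of distinct atoms $q_j\delta_{\tau_j}$ of $G$.

Include in $F$ the indicator that, for every $j$, $\tau_j$ lies in $V_j$ and $q_j$ exceeds every atom of the remainder in $V_j$. Almost surely exactly one tuple qualifies. Now change variables from $q$ to $(q_1,\dots,q_{k-1},r)$, with Jacobian one. For $\nu=rG'/\eps$ we have $r^{\alpha-1}\diff r\diff\Pi(G')=\eps^\alpha\cL(\diff\nu)$. For fixed $\nu$ we have $\diff q_1\cdots\diff q_{k-1}=\eps^{k-1}\diff a$ and $\diff\tau=\eps^{kd}\diff v$. The exponents add up to $\kappa$.
\end{proof}

Let $\Q$ be the law of $\nu=\sum_is_i\delta_{t_i}$, where $\{(s_i,t_i)\}$ is a Poisson process on $(0,\infty)\times\Theta$ with intensity
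\[
\iota(\diff s,\diff t)=\alpha s^{-1}e^{-s\rho(t)^2}\diff s\,H(\diff t).
\]
We shall use the Mecke equation \citep[Theorem~4.1]{LP}: for measurable $F\ge0$,
\begin{equation}\label{e:mecke}
\E_\Q\sum_iF(s_i,t_i,\nu)=\int\E_\Q F(s,t,\nu+s\delta_t)\,\iota(\diff s,\diff t).
\end{equation}
Part (i) of the next lemma is a case of the quasi-invariance property in \citet{TVY}.

\begin{lemma}\label{l:tilt}
\begin{enumerate}
\item $\Q$ is a probability measure on $\cM(\Theta)$, and $\exp(-\int\rho^2\diff\nu)\,\cL(\diff\nu)=c_\rho\,\Q(\diff\nu)$ for some $c_\rho\in(0,\infty)$.
\item The function $Y(\nu):=\prod_j\bigl(1+\nu(V_j)/\nu_j^*\bigr)$ has moments of all orders under $\Q$, and it satisfies $Y(\nu+s\delta_t)\le2Y(\nu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The measure $\Gamma(\alpha)^{-1}e^{-\nu(\Theta)}\cL(\diff\nu)$ is the law of the gamma process with shape measure $\alpha H$. Its Laplace functional gives
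\[
\int e^{-\int g\diff\nu}\,\cL(\diff\nu)=\Gamma(\alpha)\exp\Bigl(-\alpha\int\log g\diff H\Bigr)
\]
for bounded measurable $g\ge1$. Both sides are homogeneous of degree $-\alpha$ in $g$, so the identity holds whenever $\inf g>0$. By monotone convergence it holds for $g=\rho^2+\phi$ with $\phi\ge0$ bounded. As $\int\abs{\log\rho}\diff H<\infty$, the value $c_\rho$ at $\phi=0$ is finite and positive. After division by $c_\rho$, the right side is $\exp\{-\alpha\int\log(1+\phi/\rho^2)\diff H\}$. By Frullani's integral this is the Laplace functional of $\Q$.

(ii) The masses of the atoms in $V_j$ form a Poisson process on $(0,\infty)$. Its intensity has a density bounded by $\alpha/s$, is finite on $(1,\infty)$, and has infinite total mass. Given the largest point $\nu_j^*=m$, the other points form a Poisson process with the intensity restricted to $(0,m)$. Hence
\[
\E_\Q\bigl[e^{\nu(V_j)/m-1}\mid\nu_j^*=m\bigr]\le\exp\Bigl(\alpha\int_0^1\frac{e^u-1}u\diff u\Bigr).
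\]
The bound does not depend on $m$, so all moments of $Y$ are finite. The last claim follows from $(\nu(V_j)+s)/\max(\nu_j^*,s)\le1+\nu(V_j)/\nu_j^*$.
\end{proof}

\subsection{The limiting loss}

For $\zeta,\xi\in\cC$, put $c_N(\zeta,\xi):=W_p^p(NG_0+\zeta,NG_0+\xi)$ whenever both measures are nonnegative. This is the quotient in \eqref{e:l0} with $u=1/N$.

\begin{lemma}\label{l:tangent}
\begin{enumerate}
\item The limit \eqref{e:l0} exists and $c_N(\zeta,\xi)\ge\ell_0(\zeta,\xi)$. Equality holds for $N\ge C(\norm\zeta_\TV+\norm\xi_\TV)$.
\item $d_p$ is a metric. The function $\ell_0$ is jointly subadditive and positively homogeneous, and $\ell_0(\zeta+\sigma,\xi+\sigma)=\ell_0(\zeta,\xi)$ for $\sigma\in\cC_A$.
\item Uniformly in $\zeta$ and $N$, $\ c_N(\zeta,0)\asymp\ell_0(\zeta,0)\asymp\sum_j\abs{\zeta(V_j)}+\int\rho^p\diff\zeta$.
\item A subset of $\cC$ that is bounded in total variation is totally bounded for $d_p$, and on it $d_p$ metrizes weak convergence.
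\item If $\phi$ is Lipschitz and constant near each $\vt_j$, then $\zeta\mapsto\int\phi\diff\zeta$ is Lipschitz on $d_p$-bounded sets.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Adding mass on the diagonal shows that $c_N$ is nonincreasing in $N$. Put $M=\norm\zeta_\TV+\norm\xi_\TV$. Leaving the common mass in place gives $c_N\le CM$. In an optimal plan for $c_{N'}$, the mass moved between distinct points of $A$ is therefore at most $CM\delta^{-p}$. The mass arriving outside $A$ is at most $M$. So the plan has mass at least $N'w_j-CM$ at $(\vt_j,\vt_j)$. If $N'\ge N$ and $N\min_jw_j\ge CM$, we can remove mass $(N'-N)w_j$ from each of these points. This gives $c_N\le c_{N'}$.

Parts (ii) and (iv) follow from (i) and the corresponding properties of $W_p$ for measures on a compact set. For the invariance in (ii), apply subadditivity with $(\sigma,\sigma)$ and with $(-\sigma,-\sigma)$.

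(iii) For the upper bound, move each $V_j$ to $\vt_j$, then correct the masses on $A$, and use the triangle inequality. For the lower bound, any plan from $NG_0+\zeta$ to $NG_0$ costs at least $\int\rho^p\diff\zeta$. It also moves mass at least $\max_j\abs{\zeta(V_j)}$ from some cell to the center of another, over distances of at least $\delta/2$.

(v) Let $r\le\delta/4$ be such that $\phi$ is constant on each ball of radius $r$ around a point of $A$. Then
\[
\abs{\phi(t)-\phi(y)}\le C\norm{t-y}^p+C\norm{t-y}\,\ind\bigl(\max\{\rho(t),\rho(y)\}\ge r\bigr).
\]
Integrate against an optimal plan and apply H\"older's inequality. By (iii), the mass of $\{\rho\ge r\}$ is bounded on $d_p$-bounded sets.
\end{proof}

By (ii), addition and multiplication by nonnegative scalars extend continuously to $\cC_p$, and the properties in (ii) persist. By (iv), $\cC_p$ is separable.

Bounded subsets of $\cC_p$ fail to be compact because a large mass can sit very close to $A$. The next lemma shows that such mass only adds to the loss, much as in the lemma of \citet{BL}. For $0<r\le\delta/4$, let $B_j:=\{t\in\Theta:\norm{t-\vt_j}<r\}$. Let $c^r$ map each $B_j$ to $\vt_j$ and fix all other points, and write $\mu^r$ for the image of a signed measure $\mu$ under $c^r$.

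\begin{lemma}\label{l:collapse}
Let $Q\in\cP(\Theta)$ and $\zeta=n^{1/2}(Q-G_0)$. Let $\eta\in\HH$ satisfy $q_j\ge0$, $\tau_j\in\Theta$ and $\eps\norm v\le r/2$. With $W:=n^{1/2}W_p^p(Q,G_{n,\eta})$,
\begin{equation}\label{e:collapse}
\ell_0(\zeta^r,\xi_\eta)+n^{1/2}\sum_j\int_{B_j}\norm{t-\tau_j}^p\diff Q(t)\le W+C\bigl(r+\eps\norm vr^{-p}\bigr)\bigl(\nu(\Theta)+W\bigr).
\end{equation}
Moreover, for all $\zeta,\xi\in\cC$, with $e_r(\zeta):=\int_{\{\rho<r\}}\rho^p\diff\zeta$,
\begin{equation}\label{e:collapse0}
\ell_0(\zeta^r,\xi)+e_r(\zeta)\le\ell_0(\zeta,\xi)+Cr\bigl(\xi(\Theta\setminus A)+\ell_0(\zeta,\xi)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Write an optimal plan from $Q$ to $G_{n,\eta}$ as $\gamma_0+\sum_j\gamma_j$, where $\gamma_0$ has second marginal $\eps\nu$ and $\gamma_j$ has second marginal $q_j\delta_{\tau_j}$. Replace $(t,y)$ by $(c^r(t),y)$ in $\gamma_0$, and by $(c^r(t),\vt_j)$ in $\gamma_j$. The new plan couples $G_0+\eps\zeta^r$ with $G_0+\eps\xi_\eta$. By Lemma~\ref{l:tangent}(i), its cost is at least $\eps\ell_0(\zeta^r,\xi_\eta)$.

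Let $g(t)=\norm{t-\tau_j}^p$ on $B_j$, and $g=0$ elsewhere, so that $g\le Cr$. Define the excess of a pair $(t,y)$ as its new cost plus $g(t)$ minus its old cost. There are four cases.
\begin{itemize}
\item In $\gamma_j$ with $t\in B_j$, the excess is zero.
\item In $\gamma_0$, the excess is at most $Cr$, and the mass is $\eps\nu(\Theta)$.
\item In $\gamma_j$ with $t\in B_i$, $i\ne j$, the excess is at most $Cr$. The old cost is at least $(\delta/2)^p$, so these pairs have total mass at most $C\eps W$.
\item In $\gamma_j$ with $\rho(t)\ge r$, the excess is at most $C\eps\norm v$. The old cost is at least $(r/2)^p$, so these pairs have total mass at most $Cr^{-p}\eps W$.
\end{itemize}
Integrating the excess and dividing by $\eps$ proves \eqref{e:collapse}. For \eqref{e:collapse0}, take $Q=G_0+\eps\zeta$, $v=0$, $a_j=\xi(V_j)$ and $\nu=\xi|_{\Theta\setminus A}$. For large $n$ we then have $W=\ell_0(\zeta,\xi)$.
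\end{proof}

We finally record two elementary facts. Let $\mathsf d$ be a metric with a base point $o$. If $\mathsf d(x,o),\mathsf d(x',o)\le M$, the mean value theorem gives
\begin{equation}\label{e:envelope}
\abs{\mathsf d(x,y)^p-\mathsf d(x',y)^p}\le C_M\,\mathsf d(x,x')\bigl(1+\mathsf d(o,y)^{p-1}\bigr).
\end{equation}
Now let $y$ be random. Suppose that $\E\,\mathsf d(o,y)^p\le M$ if $p>1$, and that $\mathbb P(\mathsf d(o,y)>M)\le1/4$ if $p=1$. Then
\begin{equation}\label{e:bounded}
\E\bigl[\mathsf d(x,y)^p-\mathsf d(o,y)^p\bigr]\le1\quad\Longrightarrow\quad\mathsf d(x,o)\le C_M.
\end{equation}
For $p>1$ this is Minkowski's inequality. For $p=1$ and $D=\mathsf d(x,o)\ge2M$, the expectation is at least $\frac34(D-2M)-\frac14D$.

\section{Proofs of the main results}\label{s:proofs}

\subsection{Proofs for Section~\ref{s:frame}}

\begin{proof}[Proof of Theorem~\ref{t:bvm}]
\emph{The limit law.} Define $b$ by \eqref{e:b} with $w_j$ in place of $q_j$. Lemma~\ref{l:coercive} gives
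\[
T_\eta(z)-\tfrac12I(T_\eta)\le C-\norm a-\norm b-\int\rho^2\diff\nu,
\]
where $C$ depends only on a bound for $\norm z_\B$. For fixed $\nu$, the change from $v$ to $b$ has constant Jacobian. Lemma~\ref{l:tilt}(i) and dominated convergence now show that $m$ is finite, positive and continuous, and that $\Lambda_z$ is continuous in total variation. In these coordinates, locally uniformly in $z$,
\begin{equation}\label{e:domlimit}
\Lambda_z\le Ce^{-\norm a-\norm b}\diff a\diff b\,\Q(\diff\nu).
\end{equation}

\emph{Pointwise convergence.} Fix a regular sequence with limit $z$. Let $\HH_n:=\{\pi_n>0\}$. Put $g_n(\eta):=\pi_n(\eta)\exp L_n(T_{n,\eta})$ on $\HH_n$, and $g_n:=0$ elsewhere. By Lemma~\ref{l:prior}, $\Pi_n$ is proportional to $g_n\Lambda$, and the marginal likelihood ratio in the theorem equals $\eps^\kappa\int g_n\diff\Lambda$.

Fix $\eta=(a,v,\nu)$ and let $v^{(n)}\to v$. Then $(a,v^{(n)},\nu)\in\HH_n$ for large $n$, because $q_j\to w_j$ and $\vt_j$ is interior to $V_j$. By \eqref{e:T} and Lemma~\ref{l:lan}(ii),
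\begin{equation}\label{e:pointwise}
g_n(a,v^{(n)},\nu)\to g(\eta):=\pi_\infty\exp\bigl(T_\eta(z)-\tfrac12I(T_\eta)\bigr).
\end{equation}

\emph{Convergence of the total mass.} Let $\HH_n'$ be the part of $\HH_n$ on which $G_{n,\eta}(V_j)\ge w_j/2$ for all $j$. On $\HH_n\setminus\HH_n'$ we have $\norm a\ge cn^{1/2}$. By Lemmas~\ref{l:coercive} and~\ref{l:lan}(i), $L_n\le-cn$ there for large $n$. As the prior has mass one,
\begin{equation}\label{e:far}
\int_{\HH_n\setminus\HH_n'}g_n\diff\Lambda\le\eps^{-\kappa}e^{-cn}.
\end{equation}
On $\HH_n'$ we use that $q_j$ is the largest atom in its cell. Since $\eps<q_j/\nu_j^*$,
\begin{equation}\label{e:qY}
\frac{w_j}2\le q_j+\eps\nu(V_j)\le q_j\Bigl(1+\frac{\nu(V_j)}{\nu_j^*}\Bigr),\qquad\text{so that}\qquad\prod_jq_j^{-1}\le CY(\nu).
\end{equation}
For fixed $(a,\nu)$, change variables from $v$ to $b$ according to \eqref{e:b}. The weights $q_j$ do not depend on $v$, so $\diff v=\prod_jq_j^{-d}\diff b$. By \eqref{e:qY} and Lemmas~\ref{l:coercive} and~\ref{l:lan}(i),
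\[
\ind_{\HH_n'}\,g_n\prod_jq_j^{-d}\le CY(\nu)^{d+1}\exp\Bigl(-\norm a-\norm b-\int\rho^2\diff\nu\Bigr).
\]
The right side does not depend on $n$. By Lemma~\ref{l:tilt}, it is integrable for $\diff a\diff b\,\cL(\diff\nu)$. For fixed $(a,b,\nu)$, the corresponding $v=v^{(n)}$ converges, so by \eqref{e:pointwise} the left side converges to $g\prod_jw_j^{-d}$. Dominated convergence and \eqref{e:far} yield
\[
\int g_n\diff\Lambda\to\int g\diff\Lambda=\pi_\infty m(z).
\]
By \eqref{e:pointwise} with $v^{(n)}=v$ and Scheff\'e's lemma, $g_n\to g$ in $L^1(\Lambda)$. Hence $\norm{\Pi_n-\Lambda_z}_\TV\to0$. By continuity, $z$ may be replaced with $Z_n$ in both conclusions.
\end{proof}

The proof also shows that along a regular sequence, for large $n$ and in the coordinates \eqref{e:b},
\begin{equation}\label{e:dom}
\ind_{\HH_n'}\,\Pi_n\le CY(\nu)^{d+1}e^{-\norm a-\norm b}\diff a\diff b\,\Q(\diff\nu),\qquad\Pi_n(\HH\setminus\HH_n')\le e^{-cn}.
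\end{equation}

\begin{proof}[Proof of Corollary~\ref{c:rate}]
By Lemma~\ref{l:tangent}(iii), on $\HH_n$,
\begin{equation}\label{e:U}
U_n(\eta):=n^{1/2}W_p^p(G_{n,\eta},G_0)\asymp\norm a+\int\rho^p\diff\nu+\eps^{p-1}\sum_jq_j\norm{v_j}^p.
\end{equation}
The right side lies between $\int\rho^p\diff\nu$ and $\norm a+\int\rho^p\diff\nu+\sum_j\norm{v_j}^p$. These bounds do not depend on $n$, and they are positive and finite $\Lambda_z$-almost surely. The claim follows since $\Pi_n\to\Lambda_z$ in total variation along regular sequences.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:clusters}]
Fix a regular sequence with limit $z$. Given $\eta$ and the data, the $\theta_i$ are independent. An atom $s\delta_t$ of $\nu$ is selected by observation $i$ with probability
\[
\frac{\eps s\,S_{X_i}(t)}{1+\eps T_{n,\eta}(S_{X_i})}.
\]
For fixed $\eta$ the denominators tend to one uniformly in $i$, and $n^{-1}\sum_iS_{X_i}=1+\eps Z_n\to1$ uniformly on $\Theta$. So for $n\ge n_0(\eta)$, every atom of $\nu$ has an expected number of selections between $s/(2\eps)$ and $2s/\eps$. It is then occupied with probability at most $2s/\eps$, and empty with probability at most $e^{-s/(2\eps)}$.

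Let $N_\eps$ be the number of atoms of $\nu$ with mass greater than $\eps$. For $n\ge n_0(\eta)$ we get
\[
\E\bigl[\abs{K_n-N_\eps}\mid\eta,\bX\bigr]\le k+\sum_{s_i\le\eps}\frac{2s_i}\eps+\sum_{s_i>\eps}e^{-s_i/(2\eps)}.
\]
The $\Q$-mean of the right side is bounded in $n$, because the masses have intensity at most $\alpha\diff s/s$. By \eqref{e:domlimit}, the law of $\nu$ under $\Lambda_z$ has a bounded $\Q$-density $\varphi$. Together with $\norm{\Pi_n-\Lambda_z}_\TV\to0$, this shows that $K_n-N_\eps$ is tight under the posterior.

Under $\Q$, the variable $N_\eps$ is Poisson with mean
\[
\alpha\int_\Theta\int_{\eps\rho(t)^2}^\infty\frac{e^{-u}}u\diff u\diff H(t)=\alpha\log\frac1\eps+O(1)=\lambda_n+O(1).
\]
Thus $(N_\eps-\lambda_n)/\lambda_n^{1/2}$ is asymptotically standard normal under $\Q$. The same holds under $\varphi'\Q$ if the density $\varphi'$ depends only on the atoms with mass greater than a fixed $s_0$, because $N_\eps-N_{s_0}$ is independent of these atoms. By martingale convergence, $\varphi$ is an $L^1(\Q)$-limit of such densities. The normal limit therefore holds under $\Lambda_z$, and hence under $\Pi_n$. The convergence of the distribution functions is uniform because $\Phi$ is continuous.
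\end{proof}

\subsection{Proofs for Section~\ref{s:weak}}

\begin{lemma}\label{l:moment}
Along a regular sequence, $\int U_n\diff\Pi_n$ is $O(1)$ if $p+d>2$, and $O(\log n)$ if $p=d=1$. If $p>1$, then $\int\ell_0(\xi_\eta,0)\diff\Lambda_z$ is locally bounded in $z$.
\end{lemma}

\begin{proof}
As $U_n\le Cn^{1/2}$, the complement of $\HH_n'$ is negligible by \eqref{e:dom}. On $\HH_n'$ we have $q_j\norm{v_j}\le\norm b+\int\rho\diff\nu$ and $\eps\nu(\Theta)\le1$. H\"older's inequality gives $\eps^{p-1}(\int\rho\diff\nu)^p\le\int\rho^p\diff\nu$. Hence, by \eqref{e:U} and \eqref{e:qY},
\[
U_n\le CY(\nu)^{p-1}\Bigl(\norm a+\norm b^p+\sum_is_i\rho(t_i)^p\,\ind(s_i\le n^{1/2})\Bigr).
\]
The indicator may be inserted because $\nu(\Theta)\le n^{1/2}$. We integrate against the bound \eqref{e:dom}. The terms in $a$ and $b$ contribute $O(1)$. By \eqref{e:mecke} and Lemma~\ref{l:tilt}(ii), the sum contributes at most
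\[
C\,\E_\Q\bigl[Y^{d+p}\bigr]\int_\Theta\int_0^{n^{1/2}}\rho(t)^pe^{-s\rho(t)^2}\diff s\diff H(t)\le C\int\rho^p\min(\rho^{-2},n^{1/2})\diff H.
\]
This is $O(1)$ if $p+d>2$, and $O(\log n)$ if $p=d=1$. The last claim follows from \eqref{e:domlimit}, Lemma~\ref{l:tangent}(iii) and $\E_\Q\int\rho^p\diff\nu=\alpha\int\rho^{p-2}\diff H$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:limit}]
By \eqref{e:envelope} and Lemma~\ref{l:moment}, $R_z$ is finite and Lipschitz on bounded sets. By \eqref{e:bounded}, the set $\{R_z\le1\}$ is bounded. As $R_z(0)=0$, the infimum of $R_z$ is finite and minimizing sequences are bounded.

\emph{Compactness.} Let $(\zeta_m)$ be a minimizing sequence. By density we may assume $\zeta_m\in\cC$. By Lemma~\ref{l:tangent}(iii), $d_p(\zeta_m^r,0)$ and $e_r(\zeta_m)$ are bounded uniformly in $m$ and $r$. By \eqref{e:collapse0} and \eqref{e:envelope},
\[
\ell_0(\zeta_m^r,\xi)+e_r(\zeta_m)-\ell_0(\zeta_m,\xi)\le C\min\Bigl\{r\bigl(1+\xi(\Theta\setminus A)+\ell_0(0,\xi)\bigr),\ 1+d_p(0,\xi)^{p-1}\Bigr\}.
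\]
Take $\xi=\xi_\eta$ and let $\omega(r)$ be the $\Lambda_z$-mean of the right side. By dominated convergence, $\omega(r)\to0$ as $r\to0$. We obtain $R_z(\zeta_m^r)+e_r(\zeta_m)\le R_z(\zeta_m)+\omega(r)$. Since $R_z(\zeta_m^r)\ge\inf R_z$,
\[
\limsup_m\ell_0(\zeta_m,\zeta_m^r)\le\limsup_me_r(\zeta_m)\le\omega(r).
\]
By Lemma~\ref{l:tangent}(iii), $\norm{\zeta_m^r}_\TV\le Cr^{-p}$. For fixed $r$, the sequence $(\zeta_m^r)$ is therefore totally bounded. As $r$ is arbitrary, so is $(\zeta_m)$. Each of its limit points minimizes $R_z$.

\emph{Full support.} The law of $\xi_\eta$ under $\Lambda_z$ charges every ball in $\cC_p$. To see this, fix $\xi\in\cC$. Since $H$ has full support, so has $\Pi$ \citep[Chapter~4]{GvdV}. Hence $\cL$ charges every weak neighborhood of $\xi|_{\Theta\setminus A}$. For $\nu$ in a small such neighborhood, a set of vectors $a$ of positive measure makes all the numbers $a_j-\nu(V_j)$ close to $\xi(\{\vt_j\})$. Then $\xi_\eta$ is $d_p$-close to $\xi$ by Lemma~\ref{l:tangent}(iv). Finally, $\Lambda_z$ is equivalent to $\Lambda$.

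\emph{Uniqueness.} Let $\zeta\ne\zeta'$ and $\bar\zeta=(\zeta+\zeta')/2$. The function
\[
\xi\mapsto\ell_0(\zeta,\xi)+\ell_0(\zeta',\xi)-2\ell_0(\bar\zeta,\xi)
\]
is continuous, nonnegative by convexity, and positive at $\xi=\bar\zeta$. By full support its mean is positive, so $\zeta$ and $\zeta'$ cannot both be minimizers. The same argument applies to $R_{z,j}$, since $v_j$ has full support in $\R^d$. A minimizer of $R_{z,j}$ exists by \eqref{e:bounded}.

\emph{Continuity.} Let $z_m\to z$. By \eqref{e:bounded}, Lemma~\ref{l:moment} and $\norm{\Lambda_{z_m}-\Lambda_z}_\TV\to0$, the sequence $\hat\zeta_p(z_m)$ is bounded. By \eqref{e:envelope} and H\"older's inequality, $R_{z_m}\to R_z$ uniformly on bounded sets. So $\hat\zeta_p(z_m)$ is a minimizing sequence for $R_z$, and it converges to $\hat\zeta_p(z)$. The proof for $\hat v_j$ is the same.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
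Fix a regular sequence with limit $z$, and write $\hat\zeta=\hat\zeta_p(z)$ and $\hat v_j=\hat v_j(z)$.

\emph{Step 1: localization.} We apply \eqref{e:bounded} to the metric $n^{1/(2p)}W_p$ with base point $G_0$. Its hypothesis holds by Lemma~\ref{l:moment} if $p>1$, and by the proof of Corollary~\ref{c:rate} if $p=1$. Hence $n^{1/2}W_p^p(\hat G_n,G_0)\le C$. Take $r=r_n:=\eps^{1/(2p)}$ and put
\[
\tilde\zeta_n:=n^{1/2}(\hat G_n-G_0),\qquad\zeta_n:=\tilde\zeta_n^{\,r_n},\qquad e_n:=e_{r_n}(\tilde\zeta_n).
\]
Let $\mu_{n,j}$ be the image of $\hat G_n|_{B_j}$ under $t\mapsto n^{1/2}(t-\vt_j)$. Lemma~\ref{l:tangent}(iii) gives
\begin{equation}\label{e:apriori}
\ell_0(\zeta_n,0)+e_n\le C,\qquad\norm{\zeta_n}_\TV\le Cr_n^{-p}=Cn^{1/4},\qquad\mu_{n,j}(\R^d)\to w_j.
\end{equation}

\emph{Step 2: a competitor.} Fix $\zeta'\in\cC$ and choose $\eta'=(a',v',\nu')$ with $\xi_{\eta'}=\zeta'$ and $v'_j=\hat v_j$. For large $n$, $G_{n,\eta'}$ is a probability measure on $\Theta$. For fixed $\eta$ and a large fixed $N$, we can write
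\[
G_{n,\eta}=(1-N\eps)\sum_jw_j\delta_{\tau_j}+\eps\beta_n,
\]
where $\beta_n\ge0$ has mass $N$ and converges weakly to $NG_0+\xi_\eta$. The same holds for $\eta'$. Transporting the two parts separately and using Lemma~\ref{l:tangent}(i), we get
\begin{equation}\label{e:upper}
\limsup_nn^{1/2}W_p^p(G_{n,\eta'},G_{n,\eta})\le\ell_0(\zeta',\xi_\eta)+\ind(p=1)\sum_jw_j\norm{\hat v_j-v_j}.
\end{equation}

\emph{Step 3: comparison of the risks.} Define
\begin{align*}
\Delta_n(\eta)&:=n^{1/2}\bigl\{W_p^p(\hat G_n,G_{n,\eta})-W_p^p(G_{n,\eta'},G_{n,\eta})\bigr\},&&\eta\in\HH_n,\\
\Delta_n^0(\eta)&:=\ell_0(\zeta_n,\xi_\eta)-\ell_0(\zeta',\xi_\eta)+J_n(v),&&\eta\in\HH,
\end{align*}
where
\[
J_n(v):=\begin{cases}e_n,&p>1,\\[2pt] \sum_j\int\bigl(\norm{y-v_j}-\norm{\hat v_j-v_j}\bigr)\diff\mu_{n,j}(y),&p=1.\end{cases}
\]
We claim that, for each fixed $\eta$,
\begin{equation}\label{e:liminf}
\liminf_n\bigl(\Delta_n(\eta)-\Delta_n^0(\eta)\bigr)\ge0.
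\end{equation}
Apply \eqref{e:collapse} with $Q=\hat G_n$. The quantity $W$ is bounded and $r_n+\eps r_n^{-p}\to0$, so the error term vanishes. If $p=1$, the second term on the left of \eqref{e:collapse} equals $\sum_j\int\norm{y-v_j}\diff\mu_{n,j}(y)$. If $p>1$, its $p$th root differs from $e_n^{1/p}$ by at most $\eps^{1-1/p}\norm v$, by Minkowski's inequality. Together with \eqref{e:upper} and \eqref{e:apriori}, this proves \eqref{e:liminf}.

Let $p'\in(1,\infty]$ be conjugate to $p$. The functions $J_n$ are uniformly bounded, as $\abs{J_n}\le e_n+\sum_j\norm{\hat v_j}$. By \eqref{e:envelope},
\[
\abs{\Delta_n}\le C\bigl(1+U_n^{1/p'}\bigr),\qquad\abs{\Delta_n^0}\le C\bigl(1+\ell_0(\xi_\eta,0)^{1/p'}\bigr).
\]
On $\HH_n$ we have $\ell_0(\xi_\eta,0)\le CU_n$, by \eqref{e:U} and Lemma~\ref{l:tangent}(iii). By Lemma~\ref{l:moment}, $\Delta_n$ is thus bounded in $L^{p'}(\Pi_n)$, and $\Delta_n^0$ is bounded in $L^{p'}(\Pi_n+\Lambda_z)$.

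By \eqref{e:liminf} and Theorem~\ref{t:bvm}, the negative part of $\Delta_n-\Delta_n^0$ tends to zero in $\Pi_n$-probability. By the $L^{p'}$ bound, so does its $\Pi_n$-mean. H\"older's inequality gives $\int\Delta_n^0\diff(\Pi_n-\Lambda_z)\to0$. Since $\int\Delta_n\diff\Pi_n\le0$ by \eqref{e:bayes}, we conclude that
\[
\limsup_n\Bigl\{R_z(\zeta_n)+\int J_n\diff\Lambda_z\Bigr\}\le R_z(\zeta').
\]
The left side does not depend on $\zeta'$, so the right side can be replaced by $\min R_z$. The integral of $J_n$ is nonnegative. For $p=1$ this is because it equals
\begin{equation}\label{e:J}
\sum_j\int\bigl\{R_{z,j}(y)-R_{z,j}(\hat v_j)\bigr\}\diff\mu_{n,j}(y).
\end{equation}
Hence $(\zeta_n)$ is a minimizing sequence and $\int J_n\diff\Lambda_z\to0$. By Proposition~\ref{p:limit}, $\zeta_n\to\hat\zeta$ in $\cC_p$.

\emph{Step 4: conclusion for $p>1$.} Here $e_n\to0$, and
\[
\ell_0(\tilde\zeta_n,\zeta_n)\le n^{1/2}W_p^p(\hat G_n,G_0+\eps\zeta_n)\le e_n.
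\]
Thus $\tilde\zeta_n\to\hat\zeta$. Since $\norm{\zeta_n}_\TV=o(n^{1/2})$, Lemma~\ref{l:tangent}(i) gives $n^{1/2}W_p^p(G_0+\eps\zeta_n,G_0)=\ell_0(\zeta_n,0)$ for large $n$. By the triangle inequality, $n^{1/2}W_p^p(\hat G_n,G_0)\to\ell_0(\hat\zeta,0)$.

\emph{Step 5: conclusion for $p=1$.} The function $R_{z,j}$ is convex and has the unique minimizer $\hat v_j$. So for every $u>0$ there is $c_u>0$ such that
\[
R_{z,j}(y)-R_{z,j}(\hat v_j)\ge c_u\norm{y-\hat v_j}\qquad\text{whenever }\norm{y-\hat v_j}\ge u.
\]
As \eqref{e:J} tends to zero, it follows that $\int\norm{y-\hat v_j}\diff\mu_{n,j}(y)\to0$. For a $1$-Lipschitz $\phi$, the function $\phi_{n,j}(y):=n^{1/2}\{\phi(\vt_j+\eps y)-\phi(\vt_j)\}$ is $1$-Lipschitz and vanishes at zero, and $\int\phi\diff(\tilde\zeta_n-\zeta_n)=\sum_j\int\phi_{n,j}\diff\mu_{n,j}$. Consequently
\[
\Bigl\|n^{1/2}\Bigl(\hat G_n-\sum_jw_j\delta_{\vt_j+\eps\hat v_j}\Bigr)-\zeta_n\Bigr\|_\KR\le\sum_j\Bigl\{\int\norm{y-\hat v_j}\diff\mu_{n,j}(y)+\abs{\mu_{n,j}(\R^d)-w_j}\,\norm{\hat v_j}\Bigr\}\to0.
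\]
Moreover, $n^{1/2}W_1(\hat G_n,G_0)=\norm{\zeta_n}_\KR+e_n+o(1)$. The upper bound is the triangle inequality, and the lower bound is \eqref{e:collapse} with $\eta=0$. Finally, $e_n=\sum_j\int\norm y\diff\mu_{n,j}(y)\to\sum_jw_j\norm{\hat v_j}$.

In Steps 4 and 5 we may replace $z$ by $Z_n$, because $\hat\zeta_p$ and $\hat v_j$ are continuous. This gives the statements in probability. The limit laws follow from $Z_n\toD Z$ and the continuous mapping theorem.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:structure}]
Let $I(\cdot,\cdot)$ be the bilinear form associated with $I$, and let $\mathcal T_0:=\{T_\eta:\nu=0\}$. By Lemma~\ref{l:coercive}, the form is positive definite on $\mathcal T_0$. For $T\in\B^*$, let $T^0$ be its $I$-orthogonal projection onto $\mathcal T_0$. The normal equations for $\eta^*$ give
\[
T(Z^\perp)=T(Z)-I(T^0,T_{\eta^*})=(T-T^0)(Z).
\]
This is uncorrelated with $T'(Z)$ for all $T'\in\mathcal T_0$. As $\eta^*$ is linear in these variables and $Z$ is Gaussian, $Z^\perp$ and $\eta^*$ are independent.

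Up to a term that does not depend on $\eta$,
\[
T_\eta(Z)-\tfrac12I(T_\eta)=T_{\eta-\eta^*}(Z^\perp)-\tfrac12I(T_{\eta-\eta^*}).
\]
Since $\Lambda$ is invariant under translations of $(a,v)$, the law $\Lambda_Z$ is the translate of $\Lambda_{Z^\perp}$ by $\eta^*$. The two decompositions follow from Lemma~\ref{l:tangent}(ii) and the uniqueness of the minimizers.

It remains to show that no $\zeta\in\cC_A$ minimizes $R_z$. Take a unit vector $e$, and let $\vt_j$ maximize $\ip e\cdot$ over $A$. Choose $u>0$ so small that $t_0:=\vt_j+ue$ is interior to $\Theta$. Then $\norm{t_0-\vt_i}>\norm{\vt_j-\vt_i}$ for all $i$. So there are $c>0$ and a neighborhood $O\subset\Theta\setminus A$ of $t_0$ such that
\[
\norm{\vt_i-\vt_j}^p+\norm{t_0-y}^p\le\norm{\vt_i-y}^p-c\qquad\text{for all }y\in O\text{ and all }i.
\]
Put $\zeta_s:=\zeta+s(\delta_{t_0}-\delta_{\vt_j})$, and suppose that $\xi(O)\ge s$. An optimal plan from $NG_0+\zeta$ to $NG_0+\xi$ moves mass at least $s$ from $A$ to $O$. In a portion of mass $s$, replace each pair $(\vt_i,y)$ by the two pairs $(\vt_i,\vt_j)$ and $(t_0,y)$. Then remove mass $s$ from $(\vt_j,\vt_j)$, which is possible for large $N$ by the proof of Lemma~\ref{l:tangent}(i). The result is a plan from $NG_0+\zeta_s$ to $NG_0+\xi$, and so $\ell_0(\zeta_s,\xi)\le\ell_0(\zeta,\xi)-cs$. For arbitrary $\xi$, subadditivity gives $\ell_0(\zeta_s,\xi)\le\ell_0(\zeta,\xi)+Cs$. Therefore
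\[
R_z(\zeta_s)-R_z(\zeta)\le s\bigl\{-c\,\Lambda_z(\nu(O)\ge s)+C\,\Lambda_z(\nu(O)<s)\bigr\}.
\]
Since $\nu(O)>0$ almost surely, this is negative for small $s$. In particular $\hat\zeta_p(z)\ne0$, so the limits of the rescaled losses in Theorem~\ref{t:main} are almost surely positive.
\end{proof}

\subsection{Proof for Section~\ref{s:mean}}

\begin{proof}[Proof of Theorem~\ref{t:mean}]
Let $p=1$ and fix a regular sequence. The rate of $\hat G_n$ is given by Proposition~\ref{p:structure}. The function $\rho$ is $1$-Lipschitz and vanishes on $A$, and $W_1$ is convex. Hence
\begin{equation}\label{e:sandwich}
\iint\rho\diff\nu\diff\Pi_n\le n^{1/2}\int\rho\diff\bar G_n\le n^{1/2}W_1(\bar G_n,G_0)\le\int U_n\diff\Pi_n.
\end{equation}
By the triangle inequality and Theorem~\ref{t:main}, $n^{1/2}$ times the posterior risk of $\hat G_n$ equals $\int U_n\diff\Pi_n+O(1)$. All upper bounds thus follow from Lemma~\ref{l:moment}. It remains to show that, for $d=1$, the left side of \eqref{e:sandwich} is at least $c\log n$.

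Put $u:=\min_jw_j/8$. In the coordinates \eqref{e:b}, consider the set
\[
F_n:=\Bigl\{\norm a\le1,\ \norm b\le1,\ \int\rho^2\diff\nu\le2,\ \eps\nu(\Theta)\le2u\Bigr\}.
\]
For large $n$ we have $q_j\ge w_j/2>\eps\nu_j^*$ on $F_n$. By the Cauchy--Schwarz inequality,
\[
\eps\norm{v_j}^2\le C\eps\Bigl(1+\nu(\Theta)\int\rho^2\diff\nu\Bigr)\le C.
\]
Thus $\tau_j\to\vt_j$ uniformly on $F_n$, so that $F_n\subset\HH_n$ and $\pi_n\ge c$ there. The same bound gives $n^{1/2}\int\rho^2\diff G_{n,\eta}\le C$. By Lemma~\ref{l:coercive}, $\norm{T_{n,\eta}}_*\le C$, and by Lemma~\ref{l:lan}(ii), $L_n(T_{n,\eta})\ge-C$. Since $\int g_n\diff\Lambda$ is bounded and $\cL\ge c_\rho\Q$, we obtain
\[
\Pi_n\ge c\diff a\diff b\,\Q(\diff\nu)\qquad\text{on }F_n.
\]
Now apply \eqref{e:mecke}, keeping only the points $(s,t)$ with $s\le\min(\rho(t)^{-2},un^{1/2})$. This gives
\begin{align*}
\iint\rho\diff\nu\diff\Pi_n&\ge c\,\E_\Q\Bigl[\int\rho\diff\nu\ \ind\Bigl(\int\rho^2\diff\nu\le2,\ \eps\nu(\Theta)\le2u\Bigr)\Bigr]\\
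&\ge c\,\Q\Bigl(\int\rho^2\diff\nu\le1,\ \eps\nu(\Theta)\le u\Bigr)\int\rho\min(\rho^{-2},un^{1/2})\diff H.
\end{align*}
Under $\Q$, the variable $\int\rho^2\diff\nu$ is gamma distributed with shape $\alpha$, and $\nu(\Theta)$ is finite. So the probability has a positive limit. As $d=1$ and $h$ is bounded below, the last integral is at least $c\log n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ascolani(2026)]{Ascolani}
Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

\bibitem[Backhoff-Veraguas et~al.(2022)]{BFRT}
Backhoff-Veraguas, J., Fontbona, J., Rios, G. and Tobar, F. (2022). Bayesian learning with Wasserstein barycenters. \emph{ESAIM Probab. Stat.} 26, 436--472.

\bibitem[Bochkina and Green(2014)]{BG}
Bochkina, N.~A. and Green, P.~J. (2014). The Bernstein--von Mises theorem and nonregular models. \emph{Ann. Statist.} 42, 1850--1878.

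\bibitem[Brezis and Lieb(1983)]{BL}
Brezis, H. and Lieb, E. (1983). A relation between pointwise convergence of functions and convergence of functionals. \emph{Proc. Amer. Math. Soc.} 88, 486--490.

\bibitem[Carlier et~al.(2024)]{CCE}
Carlier, G., Chenchene, E. and Eichinger, K. (2024). Wasserstein medians: robustness, PDE characterization, and numerics. \emph{SIAM J. Math. Anal.} 56.

\bibitem[Ferguson(1973)]{Ferguson}
Ferguson, T.~S. (1973). A Bayesian analysis of some nonparametric problems. \emph{Ann. Statist.} 1, 209--230.

\bibitem[Figalli and Gigli(2010)]{FG}
Figalli, A. and Gigli, N. (2010). A new transportation distance between non-negative measures, with applications to gradients flows with Dirichlet boundary conditions. \emph{J. Math. Pures Appl.} 94, 107--130.

\bibitem[Ghosal and van~der Vaart(2017)]{GvdV}
Ghosal, S. and van der Vaart, A.~W. (2017). \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press.

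\bibitem[Guha et~al.(2021)]{GHN}
Guha, A., Ho, N. and Nguyen, X. (2021). On posterior contraction of parameters and interpretability in Bayesian mixture modeling. \emph{Bernoulli} 27, 2159--2188.

\bibitem[Hairault et~al.(2022)]{HRR}
Hairault, A., Robert, C.~P. and Rousseau, J. (2022). Evidence estimation in finite and infinite mixture models and applications. arXiv:2205.05416.

\bibitem[Heinrich and Kahn(2018)]{HK}
Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.} 46, 2844--2870.

\bibitem[Korwar and Hollander(1973)]{KH}
Korwar, R.~M. and Hollander, M. (1973). Contributions to the theory of Dirichlet processes. \emph{Ann. Probab.} 1, 705--711.

\bibitem[Last and Penrose(2017)]{LP}
Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

\bibitem[Le et~al.(2026)]{LPRH}
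Le, D., Pham, T., Rinaldo, A. and Ho, N. (2026). Weak limits of parameter estimation in strongly identifiable mixture models. arXiv:2610.25857.

\bibitem[Lindsay(1989)]{Lindsay}
Lindsay, B.~G. (1989). Moment matrices: applications in mixtures. \emph{Ann. Statist.} 17, 722--740.

\bibitem[Lo(1984)]{Lo}
Lo, A.~Y. (1984). On a class of Bayesian nonparametric estimates: I. Density estimates. \emph{Ann. Statist.} 12, 351--357.

\bibitem[Miller and Harrison(2014)]{MH}
Miller, J.~W. and Harrison, M.~T. (2014). Inconsistency of Pitman--Yor process mixtures for the number of components. \emph{J. Mach. Learn. Res.} 15, 3333--3370.

\bibitem[Nguyen(2013)]{Nguyen}
Nguyen, X. (2013). Convergence of latent mixing measures in finite and infinite mixture models. \emph{Ann. Statist.} 41, 370--400.

\bibitem[Ohn and Lin(2023)]{OL}
Ohn, I. and Lin, L. (2023). Optimal Bayesian estimation of Gaussian mixtures with growing number of components. \emph{Bernoulli} 29, 1195--1218.

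\bibitem[Pitman(2006)]{Pitman}
Pitman, J. (2006). \emph{Combinatorial Stochastic Processes}. Lecture Notes in Mathematics 1875. Springer.

\bibitem[Requadt et~al.(2025)]{RLM}
Requadt, R., Li, H. and Munk, A. (2025). Weak convergence of Bayes estimators under general loss functions. arXiv:2510.05645.

\bibitem[Rousseau and Mengersen(2011)]{RM}
Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. \emph{J. R. Stat. Soc. Ser. B} 73, 689--710.

\bibitem[Sommerfeld and Munk(2018)]{SM}
Sommerfeld, M. and Munk, A. (2018). Inference for empirical Wasserstein distances on finite spaces. \emph{J. R. Stat. Soc. Ser. B} 80, 219--238.

\bibitem[Tsilevich et~al.(2001)]{TVY}
Tsilevich, N., Vershik, A. and Yor, M. (2001). An infinite-dimensional analogue of the Lebesgue measure and distinguished properties of the gamma process. \emph{J. Funct. Anal.} 185, 274--296.

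\bibitem[van~der Vaart(1998)]{vdV}
van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Wu and Yang(2020)]{WY}
Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 1981--2007.

\bibitem[Zhang and Volgushev(2026)]{ZV}
Zhang, Y. and Volgushev, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.

\end{thebibliography}

\end{document}
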